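# Consensus on Marginal Densities: A Short Proof of Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paritosh, Atanasov and Martínez proposed a distributed Bayesian estimator in which each agent stores a density over only the variables that affect its measurements. Their main theorem states that, under a conjectured contraction property, these densities almost surely approach marginals of optimal joint densities in Kullback–Leibler divergence. We give a short, self-contained proof. The mixing step preserves the product of the agents' densities up to a constant, and Hölder's inequality turns this identity into convergence of each factor. The proof needs less than the conjectured property, and it also yields convergence in total variation. A three-agent example shows that the property cannot simply be omitted.

## 1 Introduction

A node in a large sensor network usually measures a small part of the unknown state. It can save memory and bandwidth by keeping a density over that part alone and exchanging marginals with its neighbors. Such schemes are harder to analyze than ordinary consensus, because marginalization makes the recursion nonlinear even in logarithmic coordinates. This paper shows that the analysis needs only one quantity, the product of the local densities.

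*Literature review:* Alternating opinion pooling with local Bayesian updates is the basis of non-Bayesian social learning [2]. When all agents estimate the same variables and pool geometrically, the log-densities obey a linear recursion that can be unrolled [3], [4]. Continuous hypothesis spaces are studied in [5], [6], and heterogeneous pooling rules over a common finite hypothesis set in [7].

The marginal algorithm and its convergence theorem are due to Paritosh, Atanasov and Martínez [1, Theorem 30], and we know of no other proof. Their argument adapts the mirror descent analysis of [8]. It establishes a one-step divergence inequality, convergence to a consensus manifold, and summability of several iterate gaps. It then applies Gladyshev's lemma, followed by a recurrence argument based on a martingale strong law.

We start instead from an idea familiar in graphical models, where messages are viewed as reparameterizations of a fixed product of factors [9], [10]. The cancellation behind it also appears, in integrated form, in the proof of [1, Proposition 21]. Bounding a normalizing constant by integrating over nearly optimal parameters is the device of Schwartz [11]. Proving that densities are Cauchy through their Hellinger affinities goes back to Kakutani [12]. Our example uses the fact that locally compatible marginals on a cycle need not extend to a joint law [13].

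*Statement of Contributions:* (i) We prove the main theorem of [1] from one product identity, one consequence of Hölder's inequality, and a bound on a series of independent noise terms. None of the steps of [1] listed above is needed. (ii) We weaken its hypothesis and strengthen its conclusion: the estimates converge in total variation, and at each time a single optimal joint density serves all agents. (iii) We recover the other almost sure convergence theorems of [1] and treat the case where no optimal density exists. (iv) We show that the marginal theorem fails if its conjectured hypothesis is deleted.

Section 2 states the problem and Section 3 controls the noise. Section 4 treats centralized and full-state estimation. Section 5, which does not depend on Section 4, contains the main theorem. Section 6 gives the example.

## 2 Problem Formulation: Estimation of Marginal Densities

Agents $i\in\{1,\dots,n\}$ estimate a vector $x^\star\in\mathbb R^d$. For $x\in\mathbb R^d$, let $x_i$ be the subvector stored by agent $i$, and let $x_{ij}$ consist of the coordinates shared by $x_i$ and $x_j$. Agent $i$ has a jointly measurable likelihood $q_i(z\mid x_i)$, which is a density in $z$ with respect to a fixed reference measure.

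Probability density functions (pdfs) of $x$ or $x_i$ are taken with respect to Lebesgue measure. For $h\ge0$ we write $h(E)=\int_E h$, and $[h]_i$ denotes the marginal on $x_i$ of a function of $x$. For pdfs $p,g$, we set $\mathrm{KL}[p,g]=\int p\log(p/g)$ and $\|p-g\|_{TV}=\int(p-g)_+$.

The following assumptions are contained in those of [1].

**Assumption 1 (Independence).** The observation vectors $(z_{1,t},\dots,z_{n,t})$, $t\ge0$, are independent, and $z_{i,t}$ has density $q_i(\cdot\mid x_i^\star)$.

**Assumption 2 (Graph adjacency).** The weight matrix $A$ is symmetric and doubly stochastic, its diagonal is positive, and its graph is connected.

**Assumption 3 (Bounded gradient).** For all $i$, $z$ and $x_i$, we have $|\log q_i(z\mid x_i)|\le L$.

**Assumption 4 (Step sizes).** The deterministic steps $\alpha_t>0$ satisfy $\sum_t\alpha_t^2<\infty$ and $\beta_t:=\sum_{s<t}\alpha_s\to\infty$.

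**Assumption 5 (Positive priors).** The initial pdfs $p_{i,0}(x_i)$ are fixed and strictly positive.

Let $p_{ij,t}$ be the marginal of $p_{i,t}$ on $x_{ij}$, equal to $1$ if no coordinate is shared. The marginal algorithm of [1] alternates a mixing step and a likelihood step:

$$
v_{i,t}\propto\prod_{j}\Big(p_{i,t}\,\frac{p_{ji,t}}{p_{ij,t}}\Big)^{A_{ij}},
\qquad
p_{i,t+1}\propto q_i(z_{i,t}\mid\cdot)^{\alpha_t}\,v_{i,t}.
\tag{1}
$$

Each expression in parentheses is a pdf, so their geometric mean is integrable by the arithmetic-geometric mean (AM–GM) inequality. All iterates are therefore well defined and positive almost everywhere (a.e.).

Put $\ell_i(x_i)=-\mathbb E\log q_i(z_{i,t}\mid x_i)$. The objective is $f[p]=\int p\sum_i\ell_i$, and $\mathcal F^\star$ is the set of joint pdfs minimizing it. Define

$$
f^\star=\operatorname*{ess\,inf}_x\sum_i\ell_i(x_i),\qquad
G(x)=\sum_i\ell_i(x_i)-f^\star,\qquad
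\Theta=\{G=0\}.
$$

Then $f^\star=\inf f$ and $0\le G\le2nL$ a.e. Thus $\mathcal F^\star$ consists of the pdfs that vanish a.e. outside $\Theta$.

**Definition 1 (Divergence neighborhood).** A pdf $v$ of $x_i$ belongs to $\mathbb B_i(\mathcal F^\star,\epsilon)$ if $\mathrm{KL}\big[[p^\star]_i,v\big]\le\epsilon$ for some $p^\star\in\mathcal F^\star$.

The goal is to show that $v_{i,t}$ eventually stays in each such neighborhood. As in [1], this presupposes $\mathcal F^\star\ne\emptyset$, since otherwise the neighborhoods are empty. Equivalently, $\Theta$ has positive measure. Proposition 8 covers the remaining case.

## 3 Convergent Noise Sequences

We separate the accumulated log-likelihood into its mean and its fluctuation. Set

$$
\xi_{i,t}=\sum_{s<t}\alpha_s\big(\log q_i(z_{i,s}\mid\cdot)+\ell_i\big),\qquad
w_{i,t}=p_{i,0}\,e^{\xi_{i,t}},\qquad
W_i=\sup_t w_{i,t},
$$

so that

$$
p_{i,0}\prod_{s<t}q_i(z_{i,s}\mid\cdot)^{\alpha_s}=e^{-\beta_t\ell_i}\,w_{i,t}.
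\tag{2}
$$

The next lemma is the only probabilistic input to the main theorem. It is proved in **Appendix A**.

**Lemma 1.** *Almost surely, $\xi_{i,t}(x_i)$ has a finite limit for a.e. $x_i$. For any fixed pdf $p$ of $x_i$, the function $p\sup_t e^{\xi_{i,t}}$ is almost surely integrable. In particular, almost surely, $W_i$ is integrable and $w_{i,t}$ converges a.e. to a positive finite limit $w_{i,\infty}$.*

## 4 Centralized and Distributed Estimation

If $x_i=x$ for every agent, the mixing step becomes $v_{i,t}\propto\prod_jp_{j,t}^{A_{ij}}$. The centralized algorithm is the case $n=1$. Unrolling the recursion as in [3], [4] and applying dominated convergence gives [1, Theorems 10 and 19], together with a formula for the limit. The proof is in **Appendix B**.

**Theorem 2.** *Let Assumptions 1–5 hold, let $\mathcal F^\star\neq\emptyset$, and let $x_i=x$ for all $i$. Almost surely, every $v_{i,t}$ converges in total variation to the optimal pdf*

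$$
p_\infty\propto \mathbf 1_\Theta\prod_j w_{j,\infty}^{1/n},
$$

*and for each $\epsilon>0$ it lies in $\mathbb B_i(\mathcal F^\star,\epsilon)$ for all large $t$.*

## 5 Distributed Marginal Estimation

We now allow arbitrary subvectors $x_i$. The **analysis strategy** is to compute the product of the estimates exactly, and then to deduce bounds on the individual estimates from bounds on that product. The proofs for this section are in **Appendix C**.

### 5.1 The contraction hypothesis

The marginal theorem of [1] assumes Conjecture 1 of that paper. This supplies joint pdfs $\bar p_t$ and constants $\sigma\in(0,1)$ and $c>1$ such that, for all $i$ and $t$,

$$
\|v_{i,t}-[\bar p_t]_i\|_{TV}\le\sigma\|p_{i,t}-[\bar p_t]_i\|_{TV},
\qquad
\|\bar p_t-\bar p_{t+1}\|_{TV}\le\frac{(c-1)\alpha_tL}{2}.
\tag{3}
$$

We use only a qualitative consequence of (3).

**Definition 2 (Coherence).** A sample path is *coherent* if there are joint pdfs $\bar p_t$ with

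$$
e_t:=\sum_i\|v_{i,t}-[\bar p_t]_i\|_{TV}\to0 .
$$

**Proposition 3.** *Every sample path satisfying (3) is coherent.*

### 5.2 Analysis of the product of the estimates

Each factor that an agent gains in the mixing step is lost by one of its neighbors. The network therefore enters the product only through a scalar.

**Proposition 4 (Product identity).** *There are random constants $C_t\in(0,\infty)$ such that, for a.e. $x$,*

$$
\prod_i v_{i,t}(x_i)=C_t\,e^{-\beta_tG(x)}\prod_i w_{i,t}(x_i).
\tag{4}
$$

To use (4), we trim $\bar p_t$ until its marginals lie below the estimates. Write $\rho(a,b)=\int\sqrt{ab}$ for the Hellinger affinity.

**Lemma 5 (Product comparison).** *Let $v_i$ be a.e. positive pdfs of $x_i$, let $\bar p$ be a joint pdf, and put $e=\sum_i\|v_i-[\bar p]_i\|_{TV}$. There is a function $0\le\mu\le\bar p$ with the following properties.*

*(a) $\mu(\mathbb R^d)\ge1-e$, and $[\mu]_i\le v_i$ for all $i$.*

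*(b) If $b_i\ge0$ are integrable functions of $x_i$ and $\prod_iv_i\le K\prod_ib_i$ a.e. on a measurable set $E\subseteq\mathbb R^d$, then*

$$
\mu(E)^{2n}\le K\prod_i\rho(v_i,b_i)^2\le K\prod_i\|b_i\|_1 .
\tag{5}
$$

### 5.3 Almost sure convergence

Because $G\ge0$, the right side of (4) decreases with time, apart from the constant and a vanishing change in the noise. Lemma 5 then forces the estimates at any two late times to have affinity close to one. Hence they converge, and by (4) the product of their limits vanishes outside $\Theta$. This leads to the main result.

**Theorem 6.** *Let Assumptions 1–5 hold and let $\mathcal F^\star\neq\emptyset$. On almost every coherent sample path, and in particular on almost every path satisfying (3), the following hold.*

*(i) Each $v_{i,t}$ converges in total variation, and $C_t$ has a positive finite limit.*

*(ii) There are $\pi_t\in\mathcal F^\star$ with $\sum_i\mathrm{KL}\big[[\pi_t]_i,v_{i,t}\big]\to0$.*

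*Consequently, for every $\epsilon>0$ and every agent $i$, we have $v_{i,t}\in\mathbb B_i(\mathcal F^\star,\epsilon)$ for all large $t$.*

The last assertion is [1, Theorem 30]. Coherence is the weakest possible hypothesis for (ii), since (ii) implies coherence by Pinsker's inequality.

The recurrence argument of [1] takes $f-f^\star$ to be bounded away from zero outside a divergence neighborhood. Such a bound can fail even for $n=1$. If $G$ is continuous and nonconstant, a pdf supported on $\{0<G<\eta\}$ has excess objective below $\eta$, yet lies in no divergence neighborhood. Our proof does not use a bound of this kind.

The companion results [1, Theorems 9, 18 and 29] follow by taking logarithms in (4). In the centralized and full-state settings, coherence is automatic by Theorem 2.

**Corollary 7.** *Under the assumptions of Theorem 6, fix $p^\star\in\mathcal F^\star$. If $\sum_i\mathrm{KL}\big[[p^\star]_i,p_{i,0}\big]$ is finite, then $\sum_i\mathrm{KL}\big[[p^\star]_i,v_{i,t}\big]$ has a finite limit on almost every coherent path. Otherwise the latter sum is infinite for all $t$.*

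When $\Theta$ is a null set, for example a single point, no optimal pdf exists. The objective values still converge.

**Proposition 8.** *Under Assumptions 1–5, whether or not $\mathcal F^\star$ is empty, $\sum_i\int\ell_i\,v_{i,t}\to f^\star$ on almost every coherent path.*

## 6 Estimation on a Triangle: An Example

Let $n=3$, $A_{ij}=1/3$, $x=(y_1,y_2,y_3)$ and $x_i=(y_i,y_{i+1})$, with indices modulo $3$. Fix a positive pdf $\phi$ on $\mathbb R$. Partition $\mathbb R$ into three intervals of $\phi$-mass $1/3$, and label them by a function $\tau:\mathbb R\to\{-1,0,1\}$. Put

$$
T=\{(y,y'):\tau(y)+\tau(y')=0\}.
$$

Agent $i$ has prior $\phi(y_i)\phi(y_{i+1})$. Its likelihood is Bernoulli with parameter $1/2$ if $x_i\in T$, and $1/4$ otherwise. All observations are independent, and every coordinate of $x^\star$ has label $0$.

Assumptions 1–5 hold. So does the further assumption of [1] that the agents storing any given variable induce a connected subgraph. Since the cycle is odd, all three pairs $x_i$ lie in $T$ exactly when all labels are $0$. Thus $\Theta=\{\tau=0\}^3$, which has positive measure.

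**Proposition 9.** *In this network, $\mathrm{KL}\big[[p^\star]_i,v_{i,t}\big]\ge\log3$ for all $p^\star\in\mathcal F^\star$, all $i$ and $t$, and every sample path.*

*Proof.* Each label has exactly one opposite label. Hence any pdf of the form $\phi(y)\phi(y')(a\mathbf 1_T+b\mathbf 1_{T^c})$ has both marginals equal to $\phi$. If every $p_{i,t}$ has this form, the mixing step changes nothing, and the likelihood step preserves the form. By induction, $v_{i,t}$ gives mass $1/3$ to $S=\{\tau(y_i)=0\}$ at all times. Every optimal marginal is supported on $S$, so Jensen's inequality bounds the divergence below by $-\log v_{i,t}(S)=\log3$. ∎

By Theorem 6, condition (3) fails almost surely here. Conjecture 1 of [1] is therefore a restriction on the estimation problem, and does not follow from the other assumptions.

## 7 Conclusion

Marginal consensus reparameterizes a product of local densities whose evolution is explicit. This fact and Hölder's inequality prove the convergence theorem of [1] whenever the estimates are asymptotically the marginals of a joint density. That condition holds automatically for full-state estimation under the assumptions of Theorem 2, and it can fail when the shared variables form a cycle.

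## Appendix A: Analysis of the Noise

We use three standard facts.

- A series of independent centered random variables with summable variances converges almost surely [14].
- (Doob) A nonnegative submartingale satisfies $\mathbb E\sup_tM_t^2\le4\sup_t\mathbb EM_t^2$ [14].
- (Hoeffding) A centered random variable $Y$ with values in an interval of length $r$ satisfies $\mathbb Ee^{Y}\le e^{r^2/8}$ [15].

*Proof of Lemma 1.* Fix $x_i$. The terms of $\xi_{i,t}(x_i)$ are independent and centered, and the term with index $s$ lies in an interval of length $2\alpha_sL$. The series therefore converges almost surely. Since $e^{\xi_{i,t}(x_i)}$ is a submartingale, the other two facts give

$$
\mathbb E\sup_te^{2\xi_{i,t}(x_i)}\le4\exp\Big(2L^2\sum_s\alpha_s^2\Big).
$$

Thus $\mathbb E\sup_te^{\xi_{i,t}(x_i)}$ is bounded uniformly in $x_i$. Both claims now follow from the Fubini–Tonelli theorem. ∎

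## Appendix B: Analysis of the Full-State Algorithm

*Proof of Theorem 2.* Induction on $t$ gives

$$
v_{i,t}\propto\prod_jp_{j,0}^{(A^{t+1})_{ij}}\prod_{s<t}\prod_jq_j(z_{j,s}\mid\cdot)^{\alpha_s(A^{t-s})_{ij}}.
$$

By Assumption 2 and the Perron–Frobenius theorem, $|(A^k)_{ij}-1/n|\le\lambda^k$ for some $\lambda<1$. Replacing $(A^{t-s})_{ij}$ by $1/n$, we find that $v_{i,t}$ is proportional to

$$
u_{i,t}=\Big(\prod_jp_{j,0}^{(A^{t+1})_{ij}}\Big)\exp\Big(\frac1n\sum_k\xi_{k,t}-\frac{\beta_t}nG+\delta_{i,t}\Big),
$$

where $\sup_x|\delta_{i,t}|\le nL\sum_{s<t}\alpha_s\lambda^{t-s}\to0$.

Each $u_{i,t}$ is at most a fixed multiple of $\sum_{j,k}p_{j,0}\sup_se^{\xi_{k,s}}$. By Lemma 1, almost surely this bound is integrable and $u_{i,t}\to\mathbf 1_\Theta\prod_jw_{j,\infty}^{1/n}$ a.e. The limit has positive integral, so dominated convergence gives $v_{i,t}\to p_\infty$ in $L^1$.

Finally, $\pi=\mathbf 1_\Theta v_{i,t}/v_{i,t}(\Theta)$ is optimal, and $\mathrm{KL}[\pi,v_{i,t}]=-\log v_{i,t}(\Theta)\to0$. ∎

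## Appendix C: Analysis of the Marginal Algorithm

*Proof of Proposition 3.* Assumption 3 gives $p_{i,t+1}\ge e^{-2\alpha_tL}v_{i,t}$, so $\|p_{i,t+1}-v_{i,t}\|_{TV}\le2\alpha_tL$. By (3) and the triangle inequality,

$$
e_{t+1}\le\sigma\sum_i\|p_{i,t+1}-[\bar p_{t+1}]_i\|_{TV}\le\sigma\Big(e_t+\frac{n(c+3)}2\alpha_tL\Big).
$$

Since $e_t\le n$ and $\alpha_t\to0$, we get $\limsup e_t\le\sigma\limsup e_t$. Hence $e_t\to0$. ∎

*Proof of Proposition 4.* The rows of $A$ sum to one, so $v_{i,t}\propto p_{i,t}\prod_j(p_{ji,t}/p_{ij,t})^{A_{ij}}$. In the product over $i$, the factors indexed by $(i,j)$ and $(j,i)$ cancel because $A$ is symmetric. Hence $\prod_iv_{i,t}\propto\prod_ip_{i,t}$. Induction using the likelihood step gives

$$
\prod_iv_{i,t}\propto\prod_i\Big(p_{i,0}\prod_{s<t}q_i(z_{i,s}\mid\cdot)^{\alpha_s}\Big),
$$

which is (4) by (2). ∎

*Proof of Lemma 5.* Let $\theta_i=\min\{1,v_i/[\bar p]_i\}$, with $\theta_i=1$ where $[\bar p]_i=0$, and set $\mu=\bar p\prod_i\theta_i$. Then $[\mu]_i\le\theta_i[\bar p]_i\le v_i$. Also,

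$$
1-\mu(\mathbb R^d)\le\sum_i\int(1-\theta_i)\,\bar p=\sum_i\int\big([\bar p]_i-v_i\big)_+=e .
$$

This proves (a). For (b), we have $1\le K^{1/(2n)}\prod_i(b_i/v_i)^{1/(2n)}$ a.e. on $E$. Integrate against $\mu$ and apply Hölder's inequality with $n$ equal exponents:

$$
\mu(E)^n\le\sqrt K\prod_i\int\sqrt{b_i/v_i}\;[\mu]_i\le\sqrt K\prod_i\rho(v_i,b_i).
$$

The second inequality in (5) is the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 6.* Fix a coherent path on which Lemma 1 holds for every agent with its prior. The rest of the argument is deterministic. Let $\mu_t$ be the function given by Lemma 5 for $v_{1,t},\dots,v_{n,t}$ and $\bar p_t$. Then $\mu_t(\mathbb R^d)\to1$.

**Step 1: The constants $C_t$ are bounded.** Choose an axis-parallel unit cube $Q$ that meets $\Theta$ in positive measure. By (4) and AM–GM,

$$
C_t^{1/n}\int_{Q\cap\Theta}\prod_i\big(\inf_sw_{i,s}\big)^{1/n}dx
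\le\int_Q\prod_iv_{i,t}^{1/n}\,dx
\le\frac1n\sum_i\int_Qv_{i,t}(x_i)\,dx\le1 .
$$

The first integral does not depend on $t$. It is positive because $w_{i,s}$ is positive and has a positive limit a.e. So $\bar C=\sup_tC_t$ is finite, and

$$
\prod_iv_{i,t}\le\bar C\,e^{-\beta_tG}\prod_iW_i\le\bar C\prod_iW_i\quad\text{a.e.}
\tag{6}
$$

**Step 2: The estimates converge.** Fix $\eta\in(0,1)$ and let

$$
U_{i,s}=\{x_i:\ w_{i,t}(x_i)>(1+\eta)\,w_{i,s}(x_i)\text{ for some }t\ge s\}.
$$

Almost every $x_i$ lies outside $U_{i,s}$ for all large $s$. Hence $W_i(U_{i,s})\to0$ by dominated convergence. In view of (6), we may apply (5) on $\{x:x_i\in U_{i,s}\}$ with $b_i=W_i\mathbf 1_{U_{i,s}}$ and $b_j=W_j$ for $j\ne i$. This gives

$$
\sup_t\mu_t(\{x:x_i\in U_{i,s}\})^{2n}\le\bar C\,W_i(U_{i,s})\prod_{j\ne i}\|W_j\|_1\longrightarrow0\quad\text{as }s\to\infty .
$$

So there is $s_0$ such that $E_s=\{x:x_i\notin U_{i,s}\text{ for all }i\}$ satisfies $\mu_t(E_s)\ge1-\eta$ whenever $t\ge s\ge s_0$.

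Now compare (4) at times $t\ge s$. Since $G\ge0$ a.e.,

$$
\prod_iv_{i,t}\le(1+\eta)^n\,\frac{C_t}{C_s}\prod_iv_{i,s}\quad\text{a.e. on }E_s .
$$

Applying (5) with $b_i=v_{i,s}$ yields

$$
\gamma_\eta:=\frac{(1-\eta)^{2n}}{(1+\eta)^n}\le\frac{C_t}{C_s}\prod_i\rho(v_{i,t},v_{i,s})^2,
\qquad t\ge s\ge s_0 .
\tag{7}
$$

The affinity of two pdfs is at most one, so $\liminf_tC_t\ge\gamma_\eta C_s>0$ for all $s\ge s_0$. Taking the upper limit in $s$ and letting $\eta\to0$ shows that the bounded sequence $C_t$ has a positive limit.

Since $\eta$ is arbitrary, (7) now gives $\rho(v_{i,t},v_{i,s})\to1$ as $s,t\to\infty$. By Cauchy–Schwarz,

$$
\|v_{i,t}-v_{i,s}\|_1^2\le4\big\|\sqrt{v_{i,t}}-\sqrt{v_{i,s}}\big\|_2^2=8\big(1-\rho(v_{i,t},v_{i,s})\big).
$$

Hence $v_{i,t}$ converges in $L^1$ to a pdf $v_{i,\infty}$. This proves (i).

**Step 3: The mass concentrates on $\Theta$.** Take a subsequence along which every $v_{i,t}$ converges a.e. Since $\beta_t\to\infty$, the first inequality in (6) shows that $\prod_iv_{i,\infty}(x_i)=0$ for a.e. $x\notin\Theta$. Almost every such $x$ therefore has $x_i\in N_i:=\{v_{i,\infty}=0\}$ for some $i$. Using $[\mu_t]_i\le v_{i,t}$, we obtain along the full sequence

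$$
\mu_t(\Theta^c)\le\sum_iv_{i,t}(N_i)\longrightarrow\sum_iv_{i,\infty}(N_i)=0 .
$$

Thus $\mu_t(\Theta)\to1$. For large $t$, set $\pi_t=\mathbf 1_\Theta\,\mu_t/\mu_t(\Theta)\in\mathcal F^\star$. Then $[\pi_t]_i\le v_{i,t}/\mu_t(\Theta)$, so

$$
\mathrm{KL}\big[[\pi_t]_i,v_{i,t}\big]\le-\log\mu_t(\Theta)\longrightarrow0
$$

for every $i$. This proves (ii). ∎

*Proof of Corollary 7.* Take logarithms in (4) and use that $G=0$ almost surely under $p^\star$. Each log-ratio defining a divergence has an integrable negative part, and $\xi_{i,t}$ is bounded for fixed $t$. We may therefore integrate term by term:

$$
\sum_i\mathrm{KL}\big[[p^\star]_i,v_{i,t}\big]
=\sum_i\mathrm{KL}\big[[p^\star]_i,p_{i,0}\big]-\log C_t-\int p^\star\sum_i\xi_{i,t}.
$$

The term $\log C_t$ converges by Theorem 6. The last integral is a partial sum of independent centered variables bounded by $2nL\alpha_s$, so it converges almost surely. Both claims follow. ∎

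*Proof of Proposition 8.* Fix a path and define $\mu_t$ as in the proof of Theorem 6. For $\eta>0$, the set $\{G\le\eta\}$ has positive measure. Using it in place of $\Theta$ in Step 1 gives $C_t\le Ke^{\eta\beta_t}$, with $K$ independent of $t$.

On $E=\{G\ge2\eta\}$, identity (4) then gives $\prod_iv_{i,t}\le Ke^{-\eta\beta_t}\prod_iW_i$. Lemma 5 yields $\bar p_t(E)\le\mu_t(E)+e_t\to0$. Since $G$ is bounded, $\limsup_tf[\bar p_t]\le f^\star+2\eta$, and so $f[\bar p_t]\to f^\star$. Finally, $\sum_i\int\ell_i\,v_{i,t}$ differs from $f[\bar p_t]$ by at most $2Le_t$, which tends to zero. ∎
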